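# Boundedness of the Agent States under Distributed Robust Consensus Protocols with Asymptotically Linear Matching Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust consensus protocols of Li, Duan and Lewis bound the consensus error and the adaptive gains. This paper asks whether they also bound the agents, for connected undirected graphs and matching uncertainties that are linear up to a bounded term.

The growth rate of the states is shown to be at most $\max\{\Lambda,0\}$, where $\Lambda$ is the Lyapunov exponent of an explicit switched system. If $\Lambda>0$, this bound is sharp for the static protocol, over all networks of the given agent types and all admissible time-varying uncertainty bounds. With several inputs, the modes of the switched system can combine input channels of different agents, and even agents with a common quadratic Lyapunov function can then be driven to infinity.

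The adaptive protocol can also produce divergence by itself. For generic mass-spring networks with small leakage and little or no damping, an explicit inequality on the adaptation rates implies exponential growth from an open set of initial conditions, while the consensus error tends to zero.

Finally, a randomized, fully distributed redesign with a common clock is given. Almost surely, it bounds all states whenever the agents can be stabilized by continuously varying weights. One stable agent of unknown identity is enough.

## 1. Introduction

Consensus control seeks local feedback laws under which a group of agents agrees on a common trajectory. Its guarantees usually concern the differences between the agents. For heterogeneous agents without a leader, however, the common trajectory is created by the protocol, and small differences do not prevent it from being unbounded.

Li, Duan and Lewis [1] treat linear agents with different matching uncertainties. Their static and adaptive protocols bound the consensus error even when the uncertainties grow with the state, because each agent's gain depends on its own state. Related adaptive designs for directed graphs appear in [2]. It is observed in [1] that the final consensus value is hard to determine, and its boundedness is not studied.

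The closest results on the common trajectory come from the theory of blended dynamics. Under strong constant coupling, the network follows an average of the agents, provided that this average is stable [3,4]. Edge-wise funnel coupling achieves this without global information [5]. For scalar agents, node-wise funnel coupling yields an implicit vector field lying between those of the agents [6]. In these works, stability of the collective dynamics is a hypothesis. Static diffusive coupling is known to damp nonidentical harmonic oscillators [7], while discontinuous protocols can have unbounded Filippov solutions that slide along the consensus subspace [8].

This paper studies the boundedness of the states under the continuous protocols of [1]. The uncertainties are linear up to a bounded term, as in both examples of [1]. There are three contributions.

First, we determine the exact worst-case growth rate under the static protocol whenever it is positive. The same upper bound holds for the adaptive protocol. In contrast to the averages in [3–6], the collective dynamics can leave the convex hull of the agents' vector fields. A change of input coordinates removes this effect.

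Second, we show that the adaptive protocol can excite parametric resonance in the mass-spring example of [1]. This happens from an open set of large initial states when the leakage is small and the softer springs adapt faster, in a sense made precise below.

Third, we redesign the adaptive protocol using local random choices and a common clock. The redesign does not need the stable average assumed in [3–5], or even a stable convex combination. For single-input agents, it bounds the states whenever any rule that continuously selects the node gains can bring the undisturbed network exponentially into a bounded set with uniformly bounded consensus error.

Section 2 gives the model and two lemmas. Sections 3, 4 and 5 prove the three results. Section 6 contains examples, and Section 7 concludes.

## 2. Notation and Preliminaries

Norms are Euclidean, $\mathbf 1$ is the column of ones, and probability vectors are rows. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Differential inequalities for norms are understood at times when the norm is positive.

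The graph is undirected and connected, with $N\ge2$ nodes. Its Laplacian is $\mathcal L$, with pseudoinverse $\mathcal L^+$ and smallest nonzero eigenvalue $\lambda_2$.

### 2.1 Agents and Protocols

The agents are
$$\dot x_i=Ax_i+B[u_i+f_i(x_i,t)],\qquad x_i\in\mathbf R^n,\quad i=1,\dots,N.\tag{1}$$
The following assumption holds throughout.

**Assumption 1** The pair $(A,B)$ is stabilizable, $B$ has full column rank, and $f_i=E_ix_i+\nu_i(x_i,t)$, where $\nu_i$ is continuous and $\|\nu_i\|\le\bar\nu$. Each $E_i$ belongs to a finite set $\{E^1,\dots,E^r\}$. Agent $i$ has *type* $j$ if $E_i=E^j$.

Fix $P>0$ and $\alpha>0$ such that
$$AP+PA^T-2BB^T\le-\alpha P.\tag{2}$$
Let $w_i=B^TP^{-1}\sum_j\mathcal L_{ij}x_j$ and $\kappa>0$. The protocols of [1] have the form
$$u_i=-g_iw_i,\qquad g_i=c_i+\frac{\rho_i^2}{\max\{\kappa,\rho_i\|w_i\|\}}.\tag{3}$$

In the *static protocol*, $c_i=c\ge1/\lambda_2$, and $\rho_i(x_i,t)$ is any continuous function with $\rho_i\ge\|f_i\|$. We call such a function an *admissible bound*. The arXiv version of [1] omits a factor $\rho_i$ inside the boundary layer of this protocol. We use the continuous form that its text describes.

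In the *adaptive protocol*,
$$\begin{aligned}c_i&=d_i,\qquad \rho_i=d_i+e_i\|x_i\|+\mu_i,\\ \dot d_i&=\tau_i(-\varphi_id_i+\|w_i\|^2+\|w_i\|),\\ \dot e_i&=\epsilon_i(-\psi_ie_i+\|w_i\|\|x_i\|),\end{aligned}\tag{4}$$
with positive parameters and $d_i(0),e_i(0)\ge0$. The protocol of [1] has $\mu_i=0$. We allow a continuous signal $\mu_i\ge0$ for use in Section 5.

The consensus error is measured by $\Delta=\max_{i,j}\|x_i-x_j\|$. Write
$$S=B^TP^{-1}B=\sum_{\ell=1}^q\sigma_\ell\Pi_\ell,\qquad H=S^{-1}B^TP^{-1},$$
where $0<\sigma_1<\dots<\sigma_q$ are the distinct eigenvalues of $S$ and the $\Pi_\ell$ are its spectral projections. Then $HB=I$.

The quantity $U=[w^T(\mathcal L^+\otimes S^{-1})w]^{1/2}$ satisfies $U\asymp\|w\|$ and
$$U\dot U=\sum_iw_i^T(HAx_i+f_i)-\sum_ig_i\|w_i\|^2.\tag{5}$$

For $J=(j_1,\dots,j_q)\in\{1,\dots,r\}^q$, define the *mixed agent*
$$M_J=A+B\sum_{\ell=1}^q\Pi_\ell E^{j_\ell}.\tag{6}$$
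It takes its $\ell$-th input channel from type $j_\ell$. Let $\mathcal M$ be the set of these matrices, and let $b_0=\max_J\|M_J\|$. If $q=1$, as for single-input agents, $\mathcal M$ consists of the agent types themselves.

### 2.2 Two Lemmas

The first assertion below is the estimate of [1]. We recall its proof because we need its uniformity.

**Lemma 1** Under either protocol, $\Delta$ and the adaptive gains are bounded on the interval of existence. The bound is independent of the admissible bounds and of $\mu_i$. It depends on the initial condition only through bounds on $\Delta(0)$, $d_i(0)$ and $e_i(0)$. Moreover, $w(t)\to0$ implies $\Delta(t)\to0$.

**Proof** Let $V=\frac12x^T(\mathcal L\otimes P^{-1})x\asymp\Delta^2$. By (2) and (3),
$$\dot V\le-\alpha V+\sum_i\left[(\lambda_2^{-1}-c_i)\|w_i\|^2+(\|f_i\|-\rho_i)\|w_i\|+\tfrac\kappa4\right].$$
This settles the static case, using only that $\rho_i\ge\|f_i\|$ along the solution.

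In the adaptive case, take $\beta\ge\max_i\{\lambda_2^{-1},\bar\nu,\|E_i\|\}$ and
$$V_2=V+\sum_i\left[\frac{(d_i-\beta)^2}{2\tau_i}+\frac{(e_i-\beta)^2}{2\epsilon_i}\right].$$
Then
$$\dot V_2\le-\alpha V-\sum_i[\varphi_id_i(d_i-\beta)+\psi_ie_i(e_i-\beta)]+\tfrac{N\kappa}4\le-\delta V_2+C$$
for some $\delta,C>0$.

For the last assertion, let $y=x_i-x_j$ and $\tilde y=y-BHy$. Connectivity and $w\to0$ give $Hy\to0$. Since $\dot{\tilde y}=(I-BH)Ay$ and $B^TP^{-1}\tilde y=0$, inequality (2) yields
$$\tfrac{d}{dt}(\tilde y^TP^{-1}\tilde y)\le-\alpha\tilde y^TP^{-1}\tilde y+2\tilde y^TP^{-1}ABHy.$$
Hence $\tilde y\to0$. ∎

The next lemma eliminates the control inputs. It applies Kolmogorov's absolute probabilities, a standard tool for averaging dynamics [9], separately to each eigenspace of $S$.

**Lemma 2** Let $u_i=-g_i(t)w_i$ on $[t_0,t_1]$, where $G=\operatorname{diag}(g_i)\ge0$ is continuous. Define
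$$\dot\pi^\ell=\sigma_\ell\pi^\ell G\mathcal L,\quad \pi^\ell(t_1)=\mathbf 1^T/N,\qquad M(t)=A+B\sum_{\ell,i}\pi_i^\ell(t)\Pi_\ell E_i.\tag{7}$$
Then each $\pi^\ell(t)$ is a probability vector and $M(t)\in\operatorname{co}\mathcal M$. There is a function $s$ with
$$\|s-x_1\|\le C_0\Delta,\qquad\|\dot s-Ms\|\le C_0(\Delta+\bar\nu),\tag{8}$$
where $C_0$ is independent of the graph and the gains.

**Proof** In reverse time, $\pi^\ell$ is the law of a Markov chain that jumps from node $i$ to each neighbor at rate $\sigma_\ell g_i$. Thus $M(t)$ is the expectation of $M_J$ when $j_\ell$ is the type of a node drawn from $\pi^\ell(t)$.

Set
$$s=(I-BH)x_1+B\sum_{\ell,i}\pi_i^\ell\Pi_\ell Hx_i.$$
The first inequality in (8) is immediate. Since $\Pi_\ell w_i=\sigma_\ell\sum_j\mathcal L_{ij}\Pi_\ell Hx_j$, the terms of $\dot s$ containing $\dot\pi^\ell$ cancel those containing $u_i$. Therefore
$$\dot s=(I-BH)Ax_1+B\sum_{\ell,i}\pi_i^\ell\Pi_\ell(HAx_i+f_i).$$
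Replacing every $x_i$ by $s$ and dropping $\nu_i$ gives $Ms$, with the stated error. ∎

Let $\Phi$ be the transition matrix of $M$. If $\Delta$ and $t_1-t_0$ are bounded, then (8) gives
$$x_1(t)=\Phi(t,t')x_1(t')+O(1),\qquad\|\Phi(t,t')\|\le e^{b_0|t-t'|}\tag{9}$$
for $t,t'\in[t_0,t_1]$. The error is uniform in the gains and in the size of the state.

## 3. Worst-Case Growth Rate of the States

Let $\Lambda$ be the Lyapunov exponent of $\mathcal M$. It is the infimum of the numbers $\lambda$ for which $\|\Phi(t,t')\|\le Ce^{\lambda(t-t')}$, $t\ge t'$, holds with one constant $C$ for all measurable $M(\cdot)$ with values in $\operatorname{co}\mathcal M$.

### 3.1 An Upper Bound for Both Protocols

**Theorem 1** Suppose that Assumption 1 holds and $\lambda>\Lambda$. Under the static or the adaptive protocol, every solution exists for all $t\ge0$ and satisfies $\|x(t)\|\le C(1+e^{\lambda t})$ for some $C$. In particular, the states are bounded if $\Lambda<0$.

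**Proof** Lemma 1 bounds $\Delta$ and the adaptive gains. Apply Lemma 2 on $[0,t]$ and use variation of constants in (8), with a nonzero exponent in $(\Lambda,\lambda]$. This gives the estimate, which also excludes finite escape. ∎

**Corollary 1** Suppose that Assumption 1 holds, $q=1$, and the matrices $A+BE^j$ have a common strict quadratic Lyapunov function. Then both protocols keep the states bounded.

**Remark 1** One can always arrange $q=1$. Change the input coordinates so that $B$ becomes $\hat B=\sqrt{\sigma_q}\,BS^{-1/2}$. Since $\hat B\hat B^T\ge BB^T$, the same $P$ solves (2), and $\hat B^TP^{-1}\hat B=\sigma_qI$. The open-loop agents are unchanged.

### 3.2 Sharpness for the Static Protocol

Each agent has only one scalar gain, so it is not evident that the network can imitate a mixed agent. The reason it can is that the chains in (7) run at different speeds, and a tree separates them.

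**Lemma 3** For every $\eta\in(0,1)$, there is a finite binary tree with a type assigned to each node such that the following holds. For each $J$ there is a continuous positive diagonal matrix function $\Gamma_J$ on $[0,1]$ with $\Gamma_J(0)=\Gamma_J(1)=I$. For every $\ell$, each solution of
$$d\pi/d\theta=\sigma_\ell\pi\Gamma_J(\theta)\mathcal L$$
for which $\pi(1)$ is a probability vector gives mass at least $1-\eta$ to type $j_\ell$ throughout $0\le\theta\le1-\eta$.

If $q=1$, any connected graph containing all types can replace the tree.

**Proof** On the infinite rooted binary tree, consider a walk that starts at the root and jumps to each neighbor at rate $\sigma_\ell$. Away from the root, its depth increases at rate $2\sigma_\ell$ and decreases at rate $\sigma_\ell$. Its depth at time $t$ is therefore $\sigma_\ell t+o(t)$ almost surely.

Let $\delta>0$ be less than one third of every gap between $0,\sigma_1,\dots,\sigma_q$. Choose $t_2>2r/\delta$ so large that, for each $\ell$, the depth at time $t_2$ lies in
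$$I_\ell=[(\sigma_\ell-\delta)t_2,(\sigma_\ell+\delta)t_2]$$
with probability greater than $1-\eta/5$. The closed $r$-neighborhoods $I_\ell'$ of these intervals are disjoint and lie in $(0,\infty)$.

Cut the tree at a depth beyond all $I_\ell'$, so deep that each walk reaches it by time $t_2$ with probability less than $\eta/5$. Give the nodes at depth $k$ the type $1+(k\bmod r)$.

For a given $J$, let $Z$ consist of the nodes that, for some $\ell$, have depth in $I_\ell'$ and type $j_\ell$. Run the $\ell$-th chain through three stages.

1. Use gain $0$ at the root and $1$ elsewhere for a long time $t_1$. From any start, the chain reaches the root with probability greater than $1-\eta/5$.
2. Use gain $1$ everywhere for time $t_2$. From the root, the chain ends at a depth in $I_\ell$ with probability greater than $1-2\eta/5$.
3. Use gain $0$ on $Z$ and $1$ elsewhere for a long time $t_3$. The set $Z$ contains a full level of type $j_\ell$ on each side of $I_\ell$, within $I_\ell'$. A chain starting in $I_\ell$ is therefore absorbed at type $j_\ell$ with probability greater than $1-\eta/5$.

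The same times serve all $\ell$. Compress the stages into $[1-\eta,1]$, in reverse order, by scaling up the gains. Use gain $0$ on $[0,1-\eta]$.

Finally, approximate this profile in $L^1$ by a continuous positive one that equals $I$ at both ends. Transition matrices converge uniformly under this approximation, so the additional loss can be made less than $\eta/5$.

If $q=1$, use only the first stage, with a node of type $j_1$ as the root. ∎

**Theorem 2** Suppose that Assumption 1 holds with $\nu_i=0$, and let $0<\lambda<\Lambda$. There is a binary tree of agents of the given types with the following property. For all $c\ge1/\lambda_2$ and $\kappa>0$, there are admissible bounds
$$\rho_i(x_i,t)=\gamma_i(t)\|x_i\|,$$
with $\gamma_i$ continuous and bounded, for which the static protocol has a solution satisfying
$$\Delta(0)=0,\qquad\Delta(t)\to0,\qquad\|x_i(t)\|\ge e^{\lambda t}\quad\text{for all }i\text{ and }t\ge0.$$
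If $q=1$, this holds on every connected graph containing all types.

**Proof** *Step 1: an unstable switching signal.* The time-one transition matrices of piecewise constant $\mathcal M$-valued signals form a bounded set. They are dense among those of measurable $\operatorname{co}\mathcal M$-valued signals, so their joint spectral radius is $e^\Lambda$.

The Berger–Wang theorem [10] states that the joint spectral radius of a bounded set of matrices is the supremum, over $k$ and over products of $k$ factors, of the $k$-th root of the spectral radius. Hence there is a $T$-periodic piecewise constant signal $J(t)$ whose monodromy matrix $\Phi_*$ has spectral radius greater than $e^{\lambda T}$.

There are then a unit vector $v$ and constants $\delta,c_0>0$ such that, for $R>0$ and any finite or infinite sequence,
$$y_0=Rv,\quad\|y_{k+1}-\Phi_*y_k\|\le\delta\|y_k\|\quad\Longrightarrow\quad\|y_k\|\ge c_0Re^{\lambda kT}.\tag{10}$$
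To see this, split $y=y'+y''$ according to whether the eigenvalues have modulus greater than $e^{\lambda T}$ or not. In suitable norms, $|\Phi_*y'|\ge a'|y'|$ and $|\Phi_*y''|\le a''|y''|$, with $a'>a''>e^{\lambda T}$. For small $\delta$, the cone $|y''|\le|y'|$ is preserved, and $|y'|$ grows in it by a factor of at least $(a'+a'')/2$. Take $v$ in this cone.

*Step 2: the gains.* Take the graph of Lemma 3, with $\eta$ fixed in Step 3. Start from $x_i(0)=Rv$ and set
$$G(t)=\dot\theta\,\Gamma(\theta),\qquad\dot\theta=K_0(1+\|x\|^2),\qquad\theta(0)=0.$$
On each block $j\le\theta\le j+1$, let $\Gamma(\theta)=\Gamma_J(\theta-j)$, where $J$ is the value of $J(t)$ when the block begins. Choose $K_0$ so large that $\kappa(g_i-c)>\|E_i\|^2\|x\|^2$ always holds. Then (3) produces exactly these gains from
$$\rho_i(t)=\max\left\{\sqrt{\kappa(g_i-c)},\ (g_i-c)\|w_i\|\right\}\ge\|E_i\|\|x_i\|.\tag{11}$$
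By the proof of Lemma 1, $\Delta$ is bounded independently of $R$. By Lemma 2, the solution exists for all $t\ge0$.

*Step 3: growth.* Suppose that $R_k=\|x_1(kT)\|$ is large. By (9), on $[kT,(k+1)T]$,
$$\tfrac12e^{-b_0T}R_k\le\|x_i(t)\|\le2e^{b_0T}R_k.\tag{12}$$
Thus $\dot\theta$ varies by a factor of at most $K_1=16e^{4b_0T}$, and each block occupies a time $O(R_k^{-2})$ in this period.

Apply Lemma 2 on the period. In the variable $\theta$, equation (7) is the equation of Lemma 3. On each complete block, therefore, $\|M-M_J\|\le2b_0q\eta$ except during a fraction of its duration that is at most $K_1\eta$. Only a bounded number of blocks meet an endpoint or a jump of $J(t)$. Hence
$$\int_{kT}^{(k+1)T}\|M(t)-M_{J(t)}\|\,dt\le2b_0T(q+K_1)\eta+O(R_k^{-2}).$$
The distance from $\Phi((k+1)T,kT)$ to $\Phi_*$ is at most $e^{b_0T}$ times this integral.

The coefficient of $\eta$ does not depend on the graph. We can therefore fix $\eta$, and then $R_*$, so that (9) gives
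$$\|x_1((k+1)T)-\Phi_*x_1(kT)\|\le\delta R_k\qquad\text{whenever }R_k\ge R_*.$$
For large $R$, induction with (10) yields $R_k\ge c_0Re^{\lambda kT}\ge R_*$. Together with (12), this proves the claimed growth.

*Step 4: the admissible bounds.* On the $k$-th period, (5) gives $\dot U\le CR_k-c'R_k^2U$ for constants $C,c'>0$. Thus
$$U(t)\le U(kT)e^{-c'R_k^2(t-kT)}+\frac{C}{c'R_k}.$$
Since $R_k\to\infty$ and $R_{k+1}\le2e^{b_0T}R_k$, the sequence $R_kU(kT)$ is bounded. Hence $\|w\|=O(1/\|x\|)$.

By (11), the function $\gamma_i(t)=\rho_i(t)/\|x_i(t)\|$ is continuous, bounded, and at least $\|E_i\|$. The bound $\gamma_i(t)\|x_i\|$ is therefore admissible, and it generates the constructed solution. Lemma 1 gives $\Delta\to0$. ∎

**Remark 2** If $\Lambda>0$, Theorems 1 and 2 show that $\Lambda$ is exactly the supremum of the growth rates under the static protocol, over all networks of the given types and all admissible bounds. Neither $c$ nor $\kappa$ affects this value. It depends on $P$ only through the eigenspaces of $S$, and Example 1 shows that this dependence can be discontinuous.

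## 4. Divergence under the Adaptive Protocol

The bounds in Theorem 2 are chosen deliberately. We now show that the adaptive protocol of [1] can generate destabilizing gains without any external signal.

Consider the mass-spring agents
$$m\ddot y_i+\psi b\,\dot y_i+k_iy_i=u_i,\qquad m,k_i>0,\quad b\ge0,\tag{13}$$
under (3) and (4), with $\mu_i=0$ and $\psi_i=\psi$. Here $x_i=[y_i\ \dot y_i]^T$, the nominal model is $m\ddot y_i=u_i$, and $f_i=-k_iy_i-\psi b\dot y_i$. The case $b=0$ is Example 1 of [1]. For $b>0$, every agent is exponentially stable.

Let $k_*$ be the unique root of $\sum_i\sqrt[3]{k_i-k_*}=0$. The following assumption holds for generic spring constants.

**Assumption 2** $k_i\ne k_*$ for all $i$.

Define
$$p_i=\frac{|k_i-k_*|^{-2/3}}{\sum_j|k_j-k_*|^{-2/3}},\qquad\chi=\sum_ip_i\epsilon_i(k_*-k_i).$$
Note that $\sum_ip_ik_i=k_*$. With $\langle\cdot\rangle$ denoting the mean over $\phi\in[0,\pi]$, let
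$$h_k(\phi)=\frac{|\cos\phi|}{\sqrt{\cos^2\phi+(k/m)\sin^2\phi}},\qquad\bar h(k)=\langle h_k\rangle,\qquad a=\frac{\langle h_{k_*}\cos2\phi\rangle}{\bar h(k_*)}.$$
We have $a>0$, because $h_k$ and $\cos2\phi$ are both symmetric about $\pi/2$ and strictly decreasing on $[0,\pi/2]$.

**Theorem 3** Suppose that Assumption 2 holds and $0\le b<ma\chi/k_*$. Fix the connected graph, the matrix $P$, and the parameters $\kappa,\tau_i,\varphi_i,\epsilon_i$. For every sufficiently small $\psi>0$, there is a nonempty open set of initial conditions $(x,d,e)$ from which the adaptive gains remain bounded, $\Delta(t)\to0$, and
$$\lim_{t\to\infty}\frac{\ln\|x_i(t)\|}{t}=\lambda_\psi=\frac\psi2\left(\frac{a\chi}{k_*}-\frac bm\right)+O(\psi^2)>0\tag{14}$$
for every $i$.

**Proof** We first analyze an auxiliary system and then prove that the network follows it. For $Y$ in the positive orthant, put
$$k(Y)=\frac{\sum_ik_iY_i^{-2/3}}{\sum_iY_i^{-2/3}}.$$
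Write the oscillator $m\ddot y+\psi b\dot y+k(Y)y=0$ in the coordinates $y=R\cos\theta$, $\dot y=-R\sin\theta$, and couple it to $Y$ as follows:
$$\begin{aligned}\dot\theta&=\sin^2\theta+\tfrac{k(Y)}m\cos^2\theta-\tfrac{\psi b}m\sin\theta\cos\theta,\\ \dot R/R&=\left(\tfrac{k(Y)}m-1\right)\sin\theta\cos\theta-\tfrac{\psi b}m\sin^2\theta,\\ \dot Y_i&=3\psi\epsilon_i\big(-Y_i+|k(Y)-k_i|\,|\cos\theta|\big).\end{aligned}\tag{15}$$

*Step 1: a stable periodic solution.* For small $\psi$, $\dot\theta$ is bounded below by a positive constant. Thus $Y$ satisfies a $\pi$-periodic equation in $\theta$. The substitution $\tan\theta=\sqrt{k/m}\tan\phi$ shows that the averaged equation is
$$\frac{dY_i}{d\theta}=3\psi\epsilon_i\sqrt{m/k}\,\big(-Y_i+|k-k_i|\bar h(k)\big),\qquad k=k(Y).$$
It has the equilibrium $Y_i^*=\bar h(k_*)|k_i-k_*|$, at which $k=k_*$ and
$$\partial k/\partial\ln Y_i=-\tfrac23p_i(k_i-k_*).\tag{16}$$

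In the variables $z_i=(k_i-k_*)(Y_i-Y_i^*)/Y_i^*$, the linearization is a positive multiple of
$$z_i'=\epsilon_i\Big(-z_i+\tfrac23\beta_i\sum_jp_jz_j\Big),\qquad\beta_i=1-(k_i-k_*)\frac{\bar h'(k_*)}{\bar h(k_*)}.$$
Differentiating $h_k$ gives $-1/(2k)\le\bar h'/\bar h\le0$, so $\beta_i\ge1/2$. Also $\sum_ip_i\beta_i=1$. The matrix of the linearization is therefore Metzler and maps the positive vector $(\beta_i)$ to the negative vector $(-\epsilon_i\beta_i/3)$. Hence it is Hurwitz.

We use the periodic averaging theorem [11, Theorem 10.4]. For a periodic vector field with a small factor $\psi$, twice continuously differentiable in the state and in $\psi$, it gives an exponentially stable periodic solution within $O(\psi)$ of each exponentially stable equilibrium of the averaged field. Assumption 2 provides the required smoothness near $Y^*$. Denote the periodic solution by $Y^\psi(\theta)$.

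*Step 2: its growth rate.* Define the phase $\phi$ by $\tan\theta=\sqrt{k_*/m}\tan\phi$. Along $Y^\psi$, we have $\dot\phi=\sqrt{k_*/m}+O(\psi)$. Equations (15) and (16) give
$$\dot k=2\psi\chi\left(\frac{h_{k_*}(\phi)}{\bar h(k_*)}-1\right)+O(\psi^2).$$
The energy $W=m\dot y^2+ky^2\asymp R^2$ satisfies
$$\frac{\dot W}W=\frac{\dot ky^2-2\psi b\dot y^2}{W}=\frac{\dot k}{k_*}\cos^2\phi-\frac{2\psi b}m\sin^2\phi+O(\psi^2).$$
Its mean over a period is $\psi(a\chi/k_*-b/m)+O(\psi^2)$. The mean of $\dot R/R$ is half of this, and we denote it by $\lambda_\psi$.

*Step 3: reduction of the network to (15).* Take a small compact neighborhood $\mathcal K$ of $Y^*$. Fix $\psi$ so small that $\lambda_\psi>0$, the orbit $Y^\psi$ lies in the interior of $\mathcal K$, and $(\kappa Y_i/\psi)^{1/3}\ge2\max_jk_j$ on $\mathcal K$. From now on, constants may depend on $\psi$.

For a solution of the network, write $x_1=R[\cos\theta\ \ {-\sin\theta}]^T$ and set
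$$Y_i=\frac{\psi e_i^3}\kappa,\qquad w_i^*=\frac{\kappa(k(Y)-k_i)\cos\theta}{e_i^2R},\qquad\tilde w=w-w^*.$$
Since $\sum_iw_i^*=0$, the quantity $D=(\tilde w^T\mathcal L^+\tilde w)^{1/2}$ satisfies $D\asymp\|\tilde w\|$.

Consider initial conditions with
$$\Delta<1,\qquad0<d_i<1,\qquad Y\in\operatorname{int}\mathcal K,\qquad R^2D<1.\tag{17}$$
Lemma 1 bounds $\Delta$ and $d_i$ uniformly over this set. Let $R_0$ be large, and consider an initial time interval on which
$$Y\in\mathcal K,\qquad R\ge R_0,\qquad D\le R^{-3/2}.\tag{18}$$
On this interval, $\rho_i=e_iR+O(1)$ and $\rho_i|w_i|\le\kappa/2+O(R^{-1/2})<\kappa$. Hence $g_i=e_i^2R^2/\kappa+O(R)$. It follows that $\dot x_1=O(R)$, $\dot e_i=O(1)$, $\dot w^*=O(1/R)$, and
$$u_i+f_i=-g_i\tilde w_i-k(Y)y_1-\psi b\dot y_1+O(1).\tag{19}$$

Here $S$ is a positive scalar and $\dot w=S\mathcal L(u+f)+O(1)$. The Laplacian removes the terms of (19) that are common to all agents, so $\dot{\tilde w}=-S\mathcal LG\tilde w+O(1)$. Consequently
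$$D\dot D=-S\tilde w^TG\tilde w+O(D),\qquad\dot D\le C_1-c_1R^2D$$
for positive constants $C_1,c_1$. Since $\dot R=O(R)$, for large $R_0$,
$$\tfrac d{dt}(R^2D)\le R^2\left(C_1-\tfrac12c_1R^2D\right).$$
Thus $R^2D\le\max\{1,2C_1/c_1\}$. For large $R_0$, the last inequality in (18) is therefore strict.

Moreover, $g_i\tilde w_i=O(1)$ and $|w_i|\|x_i\|=|w_i^*|R+O(1/R)$. By (4) and (19), the network satisfies every equation of (15) with an error $O(1/R)$.

*Step 4: continuation for all time.* Use $\theta$ as the independent variable. Exponential stability of $Y^\psi$ implies local input-to-state stability with respect to the errors just found. Hence $Y-Y^\psi(\theta)$ remains as small as desired while (18) holds, provided that it is small initially and $R_0$ is large.

We can thus ensure that $Y$ stays in the interior of $\mathcal K$ and that $\ln R$ gains at least a fixed positive amount in each half-turn. Within a half-turn, $\ln R$ loses at most a constant $C_2$. If $R(0)>e^{C_2}R_0$, none of the conditions (18) can fail.

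It follows that $R\to\infty$. The errors then vanish, so $Y-Y^\psi(\theta)\to0$. The increments of $\ln R$ and of $t$ over a half-turn converge to those along $Y^\psi$, which proves (14). Since $w=O(1/R)$, Lemma 1 gives $\Delta\to0$.

All conditions imposed on the initial point are open. To see that they can be met, first choose $x_1$, $d$ and $e$. Then take $x_i=x_1+B\zeta_i$, where $S\mathcal L\zeta=w^*$ and $\zeta_1=0$. This gives $D=0$ and $\Delta=O(1/R)$. ∎

**Remark 3** For two undamped agents, $\chi=(\epsilon_1-\epsilon_2)(k_2-k_1)/4$. The hypothesis then says exactly that the softer spring adapts faster, by any margin. At large displacement, its gain rises faster and the group follows the stiffer spring more closely. The common stiffness thus increases when the displacement is large, which is the classical mechanism of parametric resonance. The simulation in [1] uses equal rates, for which $\chi=0$, and Theorem 3 makes no claim about that case.

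**Remark 4** The divergence requires varying gains. By (2), $A-BB^TP^{-1}$ is Hurwitz, so $B^TP^{-1}=[a_1\ a_2]$ has positive entries. For any constant gains $g_i>0$, the function
$$\sum_i\frac{m\dot y_i^2+k_iy_i^2}{g_i}+a_1\sum_{i,j}\mathcal L_{ij}y_iy_j$$
is nonincreasing, and the network is bounded.

## 5. A Redesign That Keeps the States Bounded

By Lemma 1, adding a signal $\mu_i\ge0$ in (4) preserves the estimate of the consensus error. We use this freedom to stabilize the collective motion. Let $A_i=A+BE_i$, and let $\mathbb S$ be the unit sphere of $\mathbf R^n$.

**Definition 1** The agents are *stabilizable by weighting* if there are an integer $T\ge1$ and a probability vector $p(v,t)$, continuous on $\mathbb S\times[0,T]$, such that the solution of
$$\dot s=\sum_ip_i(v,t)A_is,\qquad s(0)=v\tag{20}$$
satisfies $\|s(T)\|<1$ for every $v\in\mathbb S$.

This holds if some convex combination of the $A_i$ is Hurwitz, and in particular if one $A_i$ is Hurwitz. Example 3 shows that it is strictly weaker.

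The design borrows the idea of searching a dense family of controllers from Mårtensson [12]. Here the candidates are placed on concentric shells in the state space. Since the agents remain close to each other, they use the same shell without exchanging messages.

For each integer $T\ge1$, consider the continuous positive functions on $\mathbb S\times[0,T]$ that equal $1$ at $t=0$ and $t=T$. Let $\mathcal F_T$ be a countable, uniformly dense subset of them, and let $\mathcal F=\bigcup_T\mathcal F_T$. For $F\in\mathcal F_T$, put
$$F[x_i](t)=F\left(\frac{x_i(\underline t)}{\|x_i(\underline t)\|},\,t-\underline t\right),\qquad\underline t=T\lfloor t/T\rfloor.$$
A fixed unit vector is used if $x_i(\underline t)=0$. This signal is continuous in $t$.

Each agent draws $F_{i1},F_{i2},\dots$ from a fixed distribution that gives positive probability to every element of $\mathcal F$. All draws are independent. The agent then uses (3) and (4) with
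$$\begin{aligned}\mu_i&=\|x_i\|^2\sum_{k\ge k_0}\zeta_k(\|x_i\|)\,F_{ik}[x_i],\\ \zeta_k(R)&=\max\left\{0,\,1-2\left|\sqrt{\ln(1+R)}-k\right|\right\},\end{aligned}\tag{21}$$
where $k_0\ge1$ is arbitrary. At most one term of the sum is nonzero. The design requires a common clock, but no knowledge of the graph, of $N$, or of the uncertainties.

**Theorem 4** Suppose that Assumption 1 holds.

i) For almost every outcome of the draws, the following holds simultaneously for all connected graphs and all agents that are stabilizable by weighting. Along every solution under (3), (4) and (21), the states, adaptive gains and control inputs are bounded.

ii) Let $q=1$ and $\nu_i=0$. Suppose that some rule, possibly centralized and based on the exact model, generates gains $g_i(t,x_0)\ge0$ from the initial states $x_i(0)=x_0$. Suppose that these gains are jointly continuous and that, under $u_i=-g_iw_i$,
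$$\Delta(t)\le C,\qquad\|x_1(t)\|\le Ce^{-\lambda t}\|x_0\|+C,$$
with $C,\lambda>0$ independent of $x_0$. Then the agents are stabilizable by weighting, so that i) applies.

**Proof** i) By the second Borel–Cantelli lemma, almost surely every $N$-tuple from $\mathcal F$ occurs as $(F_{1k},\dots,F_{Nk})$ for infinitely many $k$. Fix such an outcome.

By compactness, the inequality in Definition 1 survives perturbations of $p$ that are small in $L^1(0,T)$, uniformly in $v$. We may therefore make $p$ positive, alter the functions $p_i^{-1/2}$ near the endpoints so that they equal $1$ there, and approximate them by $F_i\in\mathcal F_T$. Thus we may assume that
$$p_i=\frac{F_i^{-2}}{\sum_jF_j^{-2}},\qquad\|s(T)\|\le\vartheta<1\quad\text{in (20)}.$$
Choose an integer $l$ with $e^{b_0T}\vartheta^l<1$.

The solution exists for all time by Theorem 1, and $\Delta,d_i,e_i$ are bounded. Suppose that $x_1$ is unbounded. Let $k\to\infty$ through the indices at which $(F_1,\dots,F_N)$ was drawn. Let $t_k$ be the first time at which $\|x_1\|=R_k:=e^{k^2}$. Then $t_k\to\infty$.

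*Step 1: the agents enter the boundary layer.* On $[t_k-(l+1)T-1,\,t_k]$, estimate (9) gives $\|x_i\|\asymp R_k$. Hence $\zeta_k(\|x_i\|)\to1$ uniformly, and
$$\rho_i=(1+o(1))\|x_1\|^2F_i[x_i]\asymp R_k^2.$$
Keeping only the term with the largest $\|w_i\|$ in the last sum of (5) gives
$$\dot U\le CR_k-c'\min\{R_k^2,\ R_k^4U\}.$$
For large $k$, the right side is at most $-\frac12c'R_k^{3/2}$ whenever $U\ge R_k^{-5/2}$. Since $U$ is bounded, we have $U\le R_k^{-5/2}$ on $[t_k-(l+1)T,\,t_k]$. On that interval, $\rho_i\|w_i\|<\kappa$ and $g_i=d_i+\rho_i^2/\kappa$.

*Step 2: the weights follow $p$.* The last interval contains the $l$ sampling periods that end at $T\lfloor t_k/T\rfloor$. Take one of them, shift it to $[0,T]$, and put $v=x_1(0)/\|x_1(0)\|$. Every agent samples the direction $v+o(1)$. Therefore
$$g_i(t)=(1+o(1))\frac{\gamma(t)}{p_i(v,t)},$$
where $\gamma$ is common to all agents and tends to infinity uniformly as $k\to\infty$.

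Let $\pi^\ell$ solve (7) on this period. Fix $t<T$ and $0<\eta<T-t$, and put
$$\bar p=p(v,t),\qquad z_i=\frac{\pi_i^\ell}{\bar p_i}-1,\qquad Z^2=\sum_i\bar p_iz_i^2.$$
On $[t,t+\eta]$, we have $\pi^\ell G=\gamma(\mathbf 1^T+z+\xi)$, where $\|\xi\|\le\omega(\eta)+o(1)$ and $\omega(\eta)\to0$ as $\eta\to0$. Since $\sum_i\bar p_iz_i=0$ and the graph is connected,
$$Z\dot Z=\sigma_\ell\gamma\,(z+\xi)\mathcal Lz^T\ge\sigma_\ell\gamma Z\,(c''Z-C\|\xi\|).$$
The constants are uniform in $v$, and $Z$ is bounded. Integrating backward from $t+\eta$ gives $\limsup_kZ(t)\le C\omega(\eta)/c''$. As $\eta$ is arbitrary, $\pi^\ell(t)-p(v,t)\to0$ for every $\ell$.

*Step 3: contradiction.* By dominated convergence, $M-\sum_ip_iA_i\to0$ in $L^1(0,T)$. Estimate (9) then gives
$$\|x_1(T)\|\le\vartheta\|x_1(0)\|+o(R_k).$$
Apply this on the $l$ periods, and apply (9) on the remaining interval of length less than $T$. Since $\|x_1\|\le R_k$ before $t_k$,
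$$R_k=\|x_1(t_k)\|\le e^{b_0T}\vartheta^lR_k+o(R_k),$$
which is impossible. Hence the states are bounded. Only finitely many terms of (21) are ever active, so the inputs are bounded as well.

ii) Choose an integer $T\ge1$ with $Ce^{-\lambda T}\le1/2$. For $x_0=Rv$, let $p(v,\cdot)$ be the solution $\pi^1$ of (7) on $[0,T]$. It is continuous in $(v,t)$. Because $q=1$, the matrix $M$ in (7) equals $\sum_ip_iA_i$. By (9), the solution of (20) satisfies
$$\|s(T)\|=\frac{\|x_1(T)\|+O(1)}{R}\le\frac12+O(1/R),$$
uniformly in $v$. This is less than $1$ for large $R$. ∎

**Remark 5** The redesigned protocol coincides with that of [1] in any prescribed ball if $k_0$ is large. Its inputs vanish at consensus, so it preserves every motion that the agents already share, which local feedback toward the origin would not do. Theorem 4 is qualitative, however, and the resulting bounds on the states and inputs may be very large.

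**Remark 6** If some convex combination of the $A_i$ is Hurwitz, the clock and the sampling are unnecessary. One can take $\mathcal F$ to be the positive rational constants. The proof of i) then applies with constant weights.

## 6. Examples

**Example 1** Let $A=-I_2$ and $B=I_2$, with the two types
$$E^1=\begin{bmatrix}0&3/2\\0&0\end{bmatrix},\qquad E^2=(E^1)^T.$$
Every $P>0$ satisfies (2) for some $\alpha>0$. Both agents, and all their convex combinations, contract the Euclidean norm at rate at least $1/4$.

For $P=I_2$, we have $q=1$ and $\Lambda=-1/4$. Both protocols keep every network bounded.

For $P=\operatorname{diag}(1,1+\delta)$ with any $\delta>0$, the mixed agents include
$$-I_2+E^1+E^2=\begin{bmatrix}-1&3/2\\3/2&-1\end{bmatrix}.$$
This matrix has the eigenvalue $1/2$, and every mixed agent has symmetric part at most $\frac12I_2$. Thus $\Lambda=1/2$. By Theorem 2, suitable trees and admissible bounds produce growth at rates arbitrarily close to $1/2$, while the consensus error tends to zero.

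**Example 2** Take two agents (13) with $m=1$, $(k_1,k_2)=(1/2,3/2)$ and $(\epsilon_1,\epsilon_2)=(2,1)$. Then $k_*=1$, $\chi=1/4$ and $a=1/3$. Without damping, Theorem 3 gives the growth rate $\psi/24+O(\psi^2)$. With $b=1/24$, each isolated agent decays at rate $\psi/48$, whereas the network has an open set of solutions that grow at rate $\psi/48+O(\psi^2)$.

**Example 3** Consider (13) with spring constants that are not all equal. Write their range as $[\bar k-\delta,\bar k+\delta]$. Weighting the softest and the stiffest agent realizes the stiffness
$$k=\bar k+\frac{\delta\,y\dot y}{y^2+\dot y^2},$$
a smooth version of the familiar stabilization of an oscillator by switching [13]. Along the resulting system,
$$\frac d{dt}(m\dot y^2+\bar ky^2)\le-\frac{2\delta y^2\dot y^2}{y^2+\dot y^2}.$$
LaSalle's principle gives global asymptotic stability, so the weights along its solutions satisfy Definition 1 for large $T$. The redesign therefore almost surely bounds every solution, including those from the initial conditions of Theorem 3. For $b=0$, no convex combination of these agents is Hurwitz.

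## 7. Conclusion

A bounded consensus error and bounded adaptive gains do not imply bounded agents. For asymptotically linear matching uncertainties, the worst-case growth under the static protocol is governed by switching among mixed agents, and a normalization of the inputs reduces these to the original agents. The adaptive protocol can excite mass-spring networks through unequal adaptation rates. A randomized choice of the robust gains, with a common clock, almost surely restores boundedness for all agents that are stabilizable by weighting. Boundedness in the critical case $\Lambda=0$, and the exact worst-case rate on a prescribed graph when $q\ge2$, remain open.
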